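\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{\mathcal N}
\newcommand{\ff}{\mathcal F}
\newcommand{\xx}{\mathbf x}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}

\begin{document}

\title[Poisson statistics by expansion in minors]{Poisson statistics for the
Anderson model with H\"older randomness by expansion in minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Dolai and Krishna: in the
lattice Anderson model with uniformly $\alpha$-H\"older single site
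distribution, at an energy where a fractional moment of the Green function
decays exponentially, the number of rescaled eigenvalues in a bounded interval
has a Poisson limit whenever its mean converges. The proof expands one
determinant in principal minors. It needs no partition of the cube, no auxiliary
point process and no infinite divisibility.
\end{abstract}

\maketitle

\tableofcontents

\noindent{\bf AMS 2020 MSC:} 82B44, 47B80, 60F05

\section{The Model}

Let $H_0$ be a bounded, self-adjoint, translation invariant operator on
$\ell^2(\ZZ^d)$, for instance the discrete Laplacian or zero. The Anderson model is
\begin{equation}\label{model}
(H^\omega u)(x)=(H_0u)(x)+\omega_xu(x),\qquad x\in\ZZ^d,
\end{equation}
where the $\omega_x$ are independent real random variables with common law
$\mu$. We write $H^\omega_W$ for the compression of $H^\omega$ to $\ell^2(W)$,
and extend vectors of $\ell^2(W)$ by zero outside $W$. Indicator functions are
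denoted by $\chi$, matrix elements by $F(x,y)=\langle\delta_x,F\delta_y\rangle$,
and the maximum norm by $|x|$. Let $\Lambda_L=\{x\in\ZZ^d:|x|\le L\}$ and fix an
energy $E\in\RR$.

\begin{hyp}\label{hyp1}
There are $0<\alpha\le1$ and $U<\infty$ with $\mu(J)\le U|J|^\alpha$ for every
interval $J$.
\end{hyp}

Since $\mu$ has mass one, it would be equivalent to require this for short
intervals only.

\begin{hyp}\label{hyp2}
There are $s,\kappa,C>0$ such that, for all large $L$, all $x,y\in\Lambda_L$ and
all $\eta>0$,
\begin{equation}\label{fm}
\EE\,\big|(H^\omega_{\Lambda_L}-E-i\eta)^{-1}(x,y)\big|^s\le Ce^{-\kappa|x-y|}.
\end{equation}
\end{hyp}

This is the localization bound of Aizenman-Molchanov \cite{AM}. Dolai-Krishna
\cite{DK} assume it for all large cubes and all energies in an interval $[a,b]$
containing $E$, so their hypothesis implies ours. By Jensen's inequality we may
take $s\le1$, changing $C$ and $\kappa$ if necessary. Taking adjoints shows that
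(\ref{fm}) also holds for $\eta<0$.

The object of study is the number of rescaled eigenvalues in an interval $I$,
\begin{equation}\label{process}
\xi^\omega_{L,E}(I)=\Tr\chi_I\big(\beta_L(H^\omega_{\Lambda_L}-E)\big),
\qquad \beta_L=(2L+1)^{d/\alpha}.
\end{equation}

Poisson limits for such counts go back to Molchanov \cite{Mol} in one dimension
and to Minami \cite{Min} on $\ZZ^d$, for $\mu$ with a bounded density. Minami cuts
the cube into independent subcubes, compares the eigenvalue process with the
superposition of the subcube processes, and rules out double points in a subcube
by a bound on $2\times2$ determinants. A textbook account is in Aizenman-Warzel
\cite[Chapter 17]{AW}. Graf-Vaghi \cite{GV} and Bellissard-Hislop-Stolz
\cite{BHS} extended the determinant bound to all orders. Combes-Germinet-Klein
\cite{CGK} gave a short proof of the resulting counting estimates that allows
singular $\mu$, and Dolai-Krishna \cite{DK} combined those estimates with
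Minami's scheme to treat the scale $\beta_L$.

Subdivision also underlies the finer results of Germinet-Klopp \cite{GK}, and the
recent one-dimensional results of Han \cite{Han} and Fan-Zou \cite{FZ}. On
regular graphs, Geisinger \cite{Gei} uses an auxiliary process together with
Poisson approximation for weakly dependent Bernoulli variables.

Here we compute the generating function of $\xi^\omega_{L,E}(I)$ directly.

\begin{thm}\label{main}
Let $H^\omega$ be as in (\ref{model}) and assume Hypotheses \ref{hyp1} and
\ref{hyp2}. For every bounded interval $I$ and every $0<\theta<1$,
\begin{equation}\label{gf}
\lim_{L\to\infty}\Big(\EE\,(1-\theta)^{\xi^\omega_{L,E}(I)}
-e^{-\theta\,\EE\,\xi^\omega_{L,E}(I)}\Big)=0.
\end{equation}
In particular, if $L_j\to\infty$ and $\EE\,\xi^\omega_{L_j,E}(I)\to\gamma_{E,I}$,
then the law of $\xi^\omega_{L_j,E}(I)$ converges to the Poisson law with mean
$\gamma_{E,I}$.
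\end{thm}

The second assertion contains the main theorem of \cite{DK}. For completeness we
also recover the corollary drawn there. Let
$\nn(J)=\EE\,\chi_J(H^\omega)(0,0)$ be the density of states measure, and let
$$
D^\alpha_\nn(E)=\limsup_{\rho\downarrow0}\frac{\nn((E-\rho,E+\rho))}{(2\rho)^\alpha}.
$$

\begin{cor}\label{cormain}
In the setting of Theorem \ref{main}, suppose that $0<D^\alpha_\nn(E)<\infty$ and
let $I=(-c,c)$, $c>0$. Then along some sequence $L_j\to\infty$ the law of
$\xi^\omega_{L_j,E}(I)$ converges to the Poisson law with mean
$D^\alpha_\nn(E)|I|^\alpha$.
\end{cor}

No result on random operators is quoted in the proofs; in particular the Wegner
and Minami estimates are not assumed. Apart from linear algebra and basic
integration theory, we use the Stone-Weierstrass theorem and the continuity
theorem for generating functions.

\section{Ideas of Proofs}

From now on we abbreviate
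$$
\Lambda=\Lambda_L,\quad \beta=\beta_L,\quad n=|\Lambda|=\beta^\alpha,\quad
A_W=\beta(H^\omega_W-E),\quad A=A_\Lambda .
$$
Since $\chi_I(A)$ is a projection of rank $\xi^\omega_{L,E}(I)$,
\begin{equation}\label{start}
(1-\theta)^{\xi^\omega_{L,E}(I)}=\det\big(1-\theta\chi_I(A)\big).
\end{equation}
To bring in the Green function, we replace $\theta\chi_I$ by a nearby element of
$$
\ff=\operatorname{span}_{\mathbb C}\{r_\tau:\tau\in\RR,\ |\tau|\ge1\},\qquad
r_\tau(t)=\frac1{t-i\tau}.
$$
With $h(t)=(1+t^2)^{-1}$, the theorem then reduces to the following statement.

\begin{prop}\label{prop}
Assume Hypotheses \ref{hyp1} and \ref{hyp2}. If $f\in\ff$ and
$0\le f\le\min(1,Mh)$ for some constant $M$, then
$$
\lim_{L\to\infty}\Big(\EE\det\big(1-f(A)\big)-e^{-\EE\Tr f(A)}\Big)=0 .
$$
\end{prop}

To see why, put $F=f(A)$ and compare the expansion in principal minors with the
exponential series:
\begin{equation}\label{series}
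\begin{split}
\EE\det(1-F)&=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\xx\in\Lambda^k}
\EE\det\big[F(x_j,x_l)\big]_{j,l=1}^k,\\
e^{-\EE\Tr F}&=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\xx\in\Lambda^k}
\prod_{j=1}^k\EE F(x_j,x_j).
\end{split}
\end{equation}
If the sites $x_1,\dots,x_k$ are far apart, localization makes the matrix
$[F(x_j,x_l)]$ almost diagonal, with almost independent diagonal entries. The two
summands then almost agree. There are only $o(n^k)$ other $k$-tuples, and
H\"older continuity makes every summand $O(n^{-k})$.

This is the classical inclusion-exclusion proof of a Poisson limit, with minors
in place of joint probabilities. Sums of principal minors were used in \cite{BHS}
to bound eigenvalue counts from above. The point here is to evaluate them
asymptotically, which we have not seen done for this purpose.

Three ingredients are shared with \cite{Min,DK}: spectral averaging, comparison
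of a resolvent with that of a smaller box, and approximation of test functions by
resolvents. The rest of that scheme is not needed for Theorem \ref{main}. There
is no partition and hence no boundary layer to estimate. There is no second point
process whose law and mean must be matched with those of $\xi^\omega_{L,E}$.
Convergence of random measures, triangular arrays and the L\'evy-Khintchine
formula do not appear. We do need minors of all orders, but one induction step
bounds them all.

\section{Preliminaries}

For $\eta=\im z>0$ let $h_z(t)=\eta^2/|t-z|^2$, so that $h=h_i$. The first lemma
is a H\"older version of the determinant bound of \cite{GV,BHS}. Its proof is the
induction of \cite{GV}, phrased in terms of volumes, combined with spectral
averaging for general measures as in \cite{CHK,CGK}.

\begin{lemma}\label{minors}
Assume Hypothesis \ref{hyp1} and let $K=5U$. For finite sets
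$S\subseteq W\subset\ZZ^d$ and $\eta=\im z>0$,
\begin{equation}\label{minorbound}
\EE\det\big[h_z(A_W)(x,y)\big]_{x,y\in S}\le\big(K\eta^\alpha/n\big)^{|S|}.
\end{equation}
\end{lemma}

\begin{proof}
Call the determinant $V(S,W)$, with $V(\emptyset,W)=1$, and let $G=(A_W-z)^{-1}$.
As $h_z(A_W)=\eta^2G^*G$, the number $V(S,W)$ is the squared volume spanned by
the vectors $\eta G\delta_y$, $y\in S$.

Fix $x\in S$ and let $G'=(A_{W\setminus\{x\}}-z)^{-1}$. For
$y\in S\setminus\{x\}$ we have $(A_W-z)G'\delta_y=\delta_y+c_y\delta_x$ with some
scalar $c_y$, that is, $G'\delta_y=G\delta_y+c_yG\delta_x$. So replacing each
such $G\delta_y$ by $G'\delta_y$ preserves the volume. Since volume is base times
height,
\begin{equation}\label{step}
V(S,W)\le\eta^2\|G\delta_x\|^2\;V(S\setminus\{x\},W\setminus\{x\}).
\end{equation}
The last factor does not depend on $\omega_x$. By induction, it suffices to show
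that the average of $\eta^2\|G\delta_x\|^2=\eta\im G(x,x)$ over $\omega_x$ alone
is at most $K\eta^\alpha/n$.

With $\psi=\chi_{W\setminus\{x\}}A_W\delta_x$, the Schur complement formula gives
$$
G(x,x)=\frac1{\beta\omega_x-w},\qquad
w=z+\beta\big(E-H_0(x,x)\big)+\langle\psi,G'\psi\rangle .
$$
Here $w$ does not depend on $\omega_x$, and $v=\im w\ge\eta$. By Hypothesis
\ref{hyp1}, each event $jv\le|\beta\omega_x-\re w|<(j+1)v$, $j\ge0$, has
probability at most $2Uv^\alpha/n$ in $\omega_x$. As $\alpha\le1$,
\[
\int\eta\im G(x,x)\,d\mu(\omega_x)
\le\frac\eta v\cdot\frac{2Uv^\alpha}n\sum_{j\ge0}\frac1{1+j^2}
\le\frac{K\eta v^{\alpha-1}}n\le\frac{K\eta^\alpha}n.\qedhere
\]
\end{proof}

The second lemma says that a column of $f(A)$ is essentially determined by the
nearby potential. For $x\in\Lambda$ let
$B_x=\{y\in\Lambda:|y-x|\le\sqrt L\}$. We write $O(L^{-\infty})$ for a quantity
that decays faster than every power of $L$, uniformly in the sites involved.

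\begin{lemma}\label{local}
Assume Hypothesis \ref{hyp2}. For each $f\in\ff$,
$$
\EE\,\|f(A)\delta_x-f(A_{B_x})\delta_x\|=O(L^{-\infty}),\qquad x\in\Lambda .
$$
\end{lemma}

\begin{proof}
Let $x\in B\subseteq W$ with $B$ finite, let $\im z\ne0$, and put
$u=(A_W-z)^{-1}\delta_x$ and $u'=u-\chi_Bu$. Restricting the equation
$(A_W-z)u=\delta_x$ to $B$ gives $(A_B-z)\chi_Bu=\delta_x-\beta\chi_BH_0u'$.
Hence
\begin{equation}\label{cut}
\|u-(A_B-z)^{-1}\delta_x\|\le\Big(1+\frac{\beta\|H_0\|}{|\im z|}\Big)\|u'\|.
\end{equation}
By linearity we may assume $f=r_\tau$. Take $W=\Lambda$, $B=B_x$ and $z=i\tau$.
Then $u(y)=\beta^{-1}(H^\omega_\Lambda-E-i\tau/\beta)^{-1}(y,x)$ with
$\beta\ge1$, and $|u(y)|\le1$ because $|\tau|\ge1$. So (\ref{fm}) yields
$$
\EE\|u'\|\le\sum_{y\in\Lambda\setminus B_x}\EE|u(y)|^s
\le C\sum_{|y|>\sqrt L}e^{-\kappa|y|}=O(L^{-\infty}).
$$
The factor in (\ref{cut}) grows only like a power of $L$.
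\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For $\xx\in\Lambda^k$ let
$$
T(\xx)=\EE\det\big[F(x_j,x_l)\big]_{j,l=1}^k-\prod_{j=1}^k\EE F(x_j,x_j).
$$
We have $0\le F\le Mh(A)$. The determinant is monotone on positive semidefinite
matrices, and the minor vanishes if a site is repeated. So by Lemma \ref{minors}
both terms of $T(\xx)$ lie in $[0,(MK/n)^k]$, and
\begin{equation}\label{dom}
|T(\xx)|\le(MK/n)^k .
\end{equation}
The difference of the series (\ref{series}) is thus dominated termwise by
$\sum_k(MK)^k/k!$. It remains to prove $\sum_{\xx\in\Lambda^k}T(\xx)\to0$ for
each fixed $k$.

The sets $B_{x_1},\dots,B_{x_k}$ fail to be pairwise disjoint for at most
$k^2(4\sqrt L+1)^dn^{k-1}=o(n^k)$ tuples. By (\ref{dom}) these contribute $o(1)$.

For any other tuple put
$$
Y_l=f(A_{B_{x_l}})(x_l,x_l),\qquad
e_l=\|F\delta_{x_l}-f(A_{B_{x_l}})\delta_{x_l}\|.
$$
The $Y_l$ lie in $[0,1]$ and are independent. The vector
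$f(A_{B_{x_l}})\delta_{x_l}$ vanishes at $x_j$ for $j\neq l$, so
$|F(x_j,x_l)-\delta_{jl}Y_l|\le e_l$ for all $j,l$. All these matrix entries have
modulus at most one. Comparing products one factor at a time, we get
$$
\Big|\det\big[F(x_j,x_l)\big]-\prod_lY_l\Big|\le k!\sum_le_l,\qquad
\Big|\prod_l\EE F(x_l,x_l)-\prod_l\EE Y_l\Big|\le\sum_l\EE e_l .
$$
Since $\EE\prod_lY_l=\prod_l\EE Y_l$, Lemma \ref{local} gives
$T(\xx)=O(L^{-\infty})$. There are at most $n^k$ such tuples, so they also
contribute $o(1)$.
\end{proof}

\section{Proof of the main Theorem}

Let $c_1,c_2$ be the endpoints of $I$, and let $0<\epsilon\le(1-\theta)/2$. We
first approximate $\theta\chi_I$ by an element of $\ff$, using a standard density
argument (compare \cite{CFKS,Min}). For $\sigma\ne\tau$,
\begin{equation}\label{pf}
r_\tau r_\sigma=\frac{r_\tau-r_\sigma}{i(\tau-\sigma)} .
\end{equation}
Also $r_\tau r_\sigma\to r_\tau^2$ uniformly as $\sigma\to\tau$, and
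$\overline{r_\tau}=r_{-\tau}$. So the uniformly closed span of
$\{r_\tau:|\tau|>1\}$ is an algebra closed under conjugation. It separates points
and vanishes nowhere. By the Stone-Weierstrass theorem it contains every
continuous function vanishing at infinity.

Take a continuous $g$ with $0\le g\le\theta\chi_I$ that agrees with
$\theta\chi_I$ except within distance $\epsilon$ of $c_1$ and $c_2$. Choose a
real-valued $p\in\operatorname{span}\{r_\tau:|\tau|>1\}$ with
$|p-g/h|\le\epsilon$, and set $f=(p+\epsilon)h$. This function does not depend on
$L$, and it lies in $\ff$ by (\ref{pf}), since $h=r_1r_{-1}$. As $p$ is bounded
and
$$
0\le g\le f\le g+2\epsilon h\le1,
$$
Proposition \ref{prop} applies to $f$. Moreover $h_{c+i\epsilon}\ge\frac12$ on
$[c-\epsilon,c+\epsilon]$, so
$$
|f-\theta\chi_I|\le2\big(\epsilon h+h_{c_1+i\epsilon}+h_{c_2+i\epsilon}\big).
$$
Lemma \ref{minors} with $|S|=1$ now gives, for every $L$,
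\begin{equation}\label{approx}
\sum_{x\in\Lambda}\EE\,|f-\theta\chi_I|(A)(x,x)
\le2K(\epsilon+2\epsilon^\alpha)\le6K\epsilon^\alpha .
\end{equation}

For numbers in $[0,1]$ we have $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$. In an
eigenbasis of $A$ this says
$$
\big|\det(1-f(A))-\det(1-\theta\chi_I(A))\big|\le\Tr|f-\theta\chi_I|(A).
$$
Also $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$. So by (\ref{approx}), replacing $f$
by $\theta\chi_I$ changes each of the two terms in Proposition \ref{prop} by at
most $6K\epsilon^\alpha$. In view of (\ref{start}),
$$
\limsup_{L\to\infty}\Big|\EE\,(1-\theta)^{\xi^\omega_{L,E}(I)}
-e^{-\theta\,\EE\,\xi^\omega_{L,E}(I)}\Big|\le12K\epsilon^\alpha .
$$
Letting $\epsilon\to0$ proves (\ref{gf}).

The means $\EE\,\xi^\omega_{L,E}(I)$ are bounded, by Lemma \ref{minors}, because
$\chi_I$ is at most a multiple of $h$. If they converge to $\gamma_{E,I}$ along
$L_j$, then (\ref{gf}) gives
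$$
\EE\,t^{\xi^\omega_{L_j,E}(I)}\longrightarrow e^{\gamma_{E,I}(t-1)},\qquad 0<t<1 .
$$
For laws on $\{0,1,2,\dots\}$, convergence of the generating functions on $(0,1)$
is equivalent to convergence of each coefficient \cite[Section XI.6]{Fel}. Hence
$\PP(\xi^\omega_{L_j,E}(I)=k)\to e^{-\gamma_{E,I}}\gamma_{E,I}^k/k!$ for every
$k\ge0$. \qed

\medskip

The norm of $H_0$ entered only in (\ref{cut}), where it can be replaced by
$\|\chi_\Lambda H_0\chi_\Lambda\|\le n\|H_0\delta_0\|$. So the theorem also holds
for an unbounded translation invariant $H_0$ whose domain contains $\delta_0$.

\begin{proof}[Proof of Corollary \ref{cormain}]
We first show that
\begin{equation}\label{means}
\EE\,\xi^\omega_{L,E}(I)-n\,\nn(E+\beta^{-1}I)\longrightarrow0 .
\end{equation}
Let $\widehat A=\beta(H^\omega-E)$. Inequality (\ref{cut}) with $W=\ZZ^d$ and
$B=\Lambda_m$ shows that
$(H^\omega_{\Lambda_m}-z)^{-1}\delta_x\to(H^\omega-z)^{-1}\delta_x$ as
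$m\to\infty$, for all nonreal $z$. By Fatou's lemma, (\ref{fm}) and the case
$|S|=1$ of (\ref{minorbound}) therefore hold on $\ZZ^d$.

Take $f$ as above, with $\theta=\frac12$. For $|x|\le L-\sqrt L$ the proof of
Lemma \ref{local} now applies to $\widehat A$ with the same $B_x$, so
$$
\EE f(A)(x,x)-\EE f(\widehat A)(x,x)=O(L^{-\infty}).
$$
At the remaining $o(n)$ sites of $\Lambda$ both terms are $O(1/n)$. The sum of
these differences over $\Lambda$ thus tends to zero. Since (\ref{approx}) holds
for both $A$ and $\widehat A$, and $\epsilon$ is arbitrarily small, the same is
true with $\chi_I$ in place of $f$. By translation invariance this is
(\ref{means}).

We finish as in \cite{DK}. Put $q(\rho)=\nn((E-\rho,E+\rho))/(2\rho)^\alpha$ and
$\rho_L=c/\beta_L$, so that $n\,\nn(E+\beta^{-1}I)=|I|^\alpha q(\rho_L)$. For
$\rho_{L+1}<\rho\le\rho_L$ we have
$q(\rho)\le(\rho_L/\rho_{L+1})^\alpha q(\rho_L)$, and $\rho_L/\rho_{L+1}\to1$.
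Hence $\limsup_Lq(\rho_L)=D^\alpha_\nn(E)$. Apply Theorem \ref{main} along a
sequence that realizes this upper limit.
\end{proof}

\section{Example}

The Cantor example of \cite{DK} shows that one cannot dispense with subsequences
in the second assertion of Theorem \ref{main}, although (\ref{gf}) holds along
all $L$.

Let $H_0=0$ and let $\mu$ be the Cantor measure on $[0,1]$, which satisfies
Hypothesis \ref{hyp1} with $\alpha=\log2/\log3$. The Green function is diagonal,
and $\sup_z\int|t-z|^{-s}d\mu(t)<\infty$ for $0<s<\alpha$, so Hypothesis
\ref{hyp2} holds too. For $E=0$ and $I=(-1,1)$,
$$
\EE\,\xi^\omega_{L,0}(I)=\Phi(\log_3\beta_L),\qquad
\Phi(u)=2^u\mu([0,3^{-u}]),\quad u\ge0 .
$$
The function $\Phi$ is continuous and has period one, with $\Phi(0)=1$ and
$\Phi(\log_3\frac32)=2^{-\alpha}$. The numbers $\log_3\beta_L$ tend to infinity
with increments tending to zero, so they accumulate at every point modulo one. By
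Theorem \ref{main}, every Poisson law with mean in $[2^{-\alpha},1]$ is therefore
the limit law of $\xi^\omega_{L,0}(I)$ along some subsequence.

\end{document}
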